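# The Size of Resilient Extended Plans: A Classification of User-Independent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An extended plan for a workflow grants each step to a set of users. It is $\tau$-resilient if the workflow can be completed within the plan whichever $\tau$ users are absent. Crampton, Eiben, Gutin, Karapetyan and Majumdar introduced these plans and used the authorization policy existence problem (APEP) to search for plans with $\tau+1$ users per step. We ask how large a smallest resilient plan can be.

We show that every language of user-independent constraints has one of five types. For $k$ steps and $\tau\ge1$, the worst-case number of authorizations is $k(\tau+1)$, $\Theta(k^2+k\tau)$ and $\Theta(k^2\tau)$ for the first three types, and $k(\tau+1)$ users suffice whenever a resilient plan exists. For the other two types it is $\Theta(k^{\tau+1})$ when $\tau$ is fixed. When $\tau\ge k$ it is $\Theta(k^2\tau)+2^{\Theta(k)}$ and $\tau2^{\Theta(k)}$, respectively. No complexity assumption is used.

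The same bounds describe how far resiliency is $t$-wbounded as an APEP constraint. For the last two types, they rule out modelling resiliency by the standard APEP constraints with polynomially many resources and polynomial thresholds.

## 1 Introduction

An organization that runs a workflow wants to grant as few authorizations as it can. It also wants the workflow to complete when some of its staff are away. The second aim requires spare authorizations, and constraints such as separation of duty affect how many.

Crampton *et al.* [4] formalized this situation with *$\tau$-resilient extended plans*, and argued that such plans should involve few users. For workflows with separation-of-duty constraints, they gave an APEP instance whose solutions are $\tau$-resilient. It asks for $\tau+1$ users on each of the $k$ steps, so its minimal solutions have $k(\tau+1)$ authorizations. They noted that this instance may miss some resilient plans, and left open whether the existence of a resilient plan can be framed as an APEP instance. Their general algorithm applies to $t$-wbounded user-independent constraints, for which an optimal solution needs at most $t$ authorizations. The reach of their approach therefore depends on how many authorizations resiliency requires.

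In this paper we study that quantity for every language of user-independent constraints. We find five types of language, distinguished by simple closure properties. For three types our bounds match up to a constant factor. For the other two they match up to a constant factor and the value of the constant $\gamma$ in the expression $(1+\gamma k/\tau)^\tau$. All the lower bounds come from explicit workflows.

Two cases show the range of behaviour. With separation of duty alone, tolerating one absence may require $\Omega(k^2)$ authorizations, although $2k$ users suffice. With the rule that three given steps involve at most two users, there are workflows that tolerate $\Omega(k)$ absences, but in which every plan tolerating $t$ absences has at least $2^t$ users.

Section 2 collects background material, and Section 3 defines the five types and states the classification. Section 4 proves the upper bounds. Sections 5 and 6 prove the polynomial and exponential lower bounds. Section 7 draws the consequences for APEP. We discuss earlier work in Section 8 and conclude in Section 9.

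## 2 Background

### 2.1 Workflows and resilient extended plans

A *workflow* $W=(S,U,\hat A,C)$ has steps $S$, users $U$, an authorization relation $\hat A\subseteq U\times S$ and constraints $C$. A *plan* is a function $\pi:S\to U$, which we identify with the set of pairs $(\pi(s),s)$. It is *eligible* if it satisfies $C$, and *valid* if in addition $\pi\subseteq\hat A$. It *avoids* $T\subseteq U$ if $\pi(S)\cap T=\emptyset$.

An *extended plan* is a relation $A\subseteq\hat A$. It is *$\tau$-resilient* if every set of at most $\tau$ users is avoided by some valid plan $\pi\subseteq A$. (Unauthorized pairs are permitted in [4], but no valid plan uses them.) We call $W$ *$\tau$-resilient* if it has a $\tau$-resilient extended plan. This holds exactly when $\hat A$ is one, so it is the static resiliency of Wang and Li [11].

### 2.2 User-independent constraints

We write $[r]=\{1,\dots,r\}$. For partitions $P,Q$ of a set, $P\le Q$ means that $P$ refines $Q$, and $P\wedge Q$ is their coarsest common refinement, or *meet*. A partition *joins* two elements that lie in one block and *separates* them otherwise. The *discrete* partition has only singleton blocks. The *pattern* of a plan is the partition of $S$ that joins steps with the same user.

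A *user-independent relation* $\rho$ of arity $r$ is a non-empty set of partitions of $[r]$. A *language* $\Gamma$ is a finite or infinite set of such relations. As in [9], a *constraint over $\Gamma$* applies some $\rho\in\Gamma$ to a tuple $(s_1,\dots,s_r)$ of steps, with repetitions allowed. A partition of $S$ induces a partition of $[r]$, which joins $i$ and $j$ when $s_i$ and $s_j$ lie in one block. It satisfies the constraint if the induced partition belongs to $\rho$. A partition is *eligible* if it satisfies every constraint, and a plan is eligible if and only if its pattern is.

Binding of duty (BoD), written $x=y$, and separation of duty (SoD), written $x\ne y$, are examples. All workflow constraints in this paper are user-independent.

For a partition $Q$ of $[r]$, the constraint $\rho/Q$ has one step for each block of $Q$, placed at all positions of that block. Its eligible partitions correspond to the members $P\ge Q$ of $\rho$, and its discrete partition corresponds to $Q$.

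### 2.3 APEP and wbounded constraints

An APEP instance [1] has resources $R$, users $U$, a base relation $\hat A\subseteq U\times R$ and constraints on relations $A\subseteq U\times R$. We write $A(r)=\{u:(u,r)\in A\}$, and call $A$ *complete* if no $A(r)$ is empty. A *solution* is a complete $A\subseteq\hat A$ that satisfies the constraints. The six *standard* constraints are
$$A(r)=A(r'),\quad A(r)\ne A(r'),\quad A(r)\cap A(r')=\emptyset,\quad A(r)\cap A(r')\ne\emptyset,\quad |A(r)|\le h,\quad |A(r)|\ge h.$$

A weighted constraint $w$ is *$t$-wbounded* [4] if every complete $A$ with $|A|>t$ has a complete proper subset $A'$ with $w(A')\le w(A)$.

## 3 The size of an extended plan

### 3.1 Problem definition

Consider all $\tau$-resilient workflows over $\Gamma$ with at most $k$ steps. Let $a_\Gamma(k,\tau)$ be the least number such that each of them has a $\tau$-resilient extended plan with at most that many pairs. Define $n_\Gamma(k,\tau)$ in the same way, counting the users that occur in the plan. Then
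$$k(\tau+1)\le n_\Gamma(k,\tau)\le a_\Gamma(k,\tau)\le k\,n_\Gamma(k,\tau).\tag{1}$$
For the first inequality, take $k$ unconstrained steps, each with its own $\tau+1$ users.

### 3.2 Five types of language

Let $\bot_\rho$ be the meet of all members of $\rho$. For a block $B$ of $P$, let $P[B,Q]$ be obtained from $P$ by replacing $B$ with its non-empty intersections with the blocks of $Q$.

**Definition 1.** A relation $\rho$ is

- *binding* if $\rho=\{P:P\ge\bot_\rho\}$;
- *refinable* if $\bot_\rho\le P'\le P$ and $P\in\rho$ imply $P'\in\rho$;
- *splittable* if $P[B,Q]\in\rho$ for all $P,Q\in\rho$ and all blocks $B$ of $P$;
- *meet-closed* if $P\wedge Q\in\rho$ for all $P,Q\in\rho$.

Each property implies the next. For the second implication, note that $\bot_\rho\le P[B,Q]\le P$. For the third, split the blocks of $P$ one after another.

A language has *type* 1, 2, 3 or 4 according to the first of these properties that all its relations share. It has *type* 5 if some relation is not meet-closed. Put
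$$E_\gamma=E_\gamma(k,\tau)=(1+\gamma k/\tau)^\tau .$$

**Theorem 1.** *For every user-independent language $\Gamma$ there are constants $\gamma>0$ and $k_0$ such that the bounds of Table 1 hold for all $k\ge k_0$ and $\tau\ge1$. For types 1, 2 and 3, moreover, $n_\Gamma(k,\tau)=k(\tau+1)$.*

**Table 1:** Bounds on $a_\Gamma(k,\tau)$.

| Type | Example | Lower bound | Upper bound |
|---|---|---|---|
| 1 | BoD | $k(\tau+1)$ | $k(\tau+1)$ |
| 2 | SoD | $\gamma k(k+\tau)$ | $k(k+\tau)$ |
| 3 | $x=y$ implies $x=z$ | $\gamma k^2\tau$ | $k^2(\tau+1)$ |
| 4 | $x=y$ implies $p=q$ | $\gamma(k^2\tau+kE_\gamma)$ | $2k^2\tau+kE_6$ |
| 5 | at most two users on three steps | $\gamma k\tau E_\gamma$ | $k\tau E_6$ |

We have $E_\gamma=\Theta(k^\tau)$ for fixed $\tau$, and $(1+\gamma)^k\le E_\gamma\le e^{\gamma k}$ for $\tau\ge k$. This gives the rates stated in the abstract.

## 4 Upper bounds

In this section $W$ is a $\tau$-resilient workflow with $k$ steps, and $T$ is an arbitrary set of at most $\tau$ users. We say that $V\subseteq U$ *suffices* if $\hat A\cap(V\times S)$ is $\tau$-resilient.

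We use the following theorem of Bollobás [3]. Suppose that $X_1,\dots,X_q$ have size at most $k$, that $Y_1,\dots,Y_q$ have size at most $\tau$, and that $X_i\cap Y_j=\emptyset$ exactly when $i=j$. Then $q\le\binom{k+\tau}{\tau}$.

**Lemma 1.** *$W$ has a $\tau$-resilient extended plan with at most $k\binom{k+\tau}{\tau}$ pairs. Also, some set of at most $(\tau+k)2^k$ users suffices.*

*Proof.* Take an inclusion-minimal family $\pi_1,\dots,\pi_q$ of valid plans such that every $T$ is avoided by one of them. For each $i$, some set $T_i$ of at most $\tau$ users is avoided by $\pi_i$ alone. Bollobás's theorem applies to the sets $\pi_i(S)$ and $T_i$, so the union of the plans has the required size.

For the second claim, mark $\tau+k$ users authorized for all of $B$, for each non-empty $B\subseteq S$. If there are fewer, mark them all. Take a valid plan avoiding $T$. If a block of its pattern has an unmarked user, then $\tau+k$ users were marked for that block. One of them is outside $T$ and not in use, and reassigning the block to that user preserves the pattern. We repeat this until only marked users occur. ∎

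Each property in Definition 1 passes from the relations of $W$ to its set of eligible partitions. Indeed, inducing a partition on a tuple preserves order and meets. It also turns the splitting of a block into the splitting of the induced block, or into no change.

If the relations are meet-closed, there is therefore a least eligible partition $\bot$. We call its blocks *atoms*, and write $L(X)$ for the set of users authorized for every step of the atom $X$. Every valid plan is constant on atoms, so $|L(X)|\ge\tau+1$.

**Lemma 2.** *If all relations of $W$ are binding, there is a $\tau$-resilient extended plan with $k(\tau+1)$ pairs. If all are refinable, there is one with at most $k(k+\tau)$ pairs.*

*Proof.* In the binding case, grant each atom $X$ to $\tau+1$ users of $L(X)$. Every plan that is constant on atoms is eligible, so this is enough.

In the refinable case, grant $X$ to $\min(|L(X)|,\tau+k)$ users of $L(X)$. Take a valid plan avoiding $T$. If the user of $X$ was not granted $X$, then $\tau+k$ users were. Reassign $X$ to one who is outside $T$ and not in use. After all such changes, the pattern lies between $\bot$ and the original pattern, so it is eligible. ∎

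**Lemma 3.** *If all relations of $W$ are splittable, some set of at most $k(\tau+1)$ users suffices.*

*Proof.* Form a bipartite graph with $\tau+1$ copies of each atom on one side and $U$ on the other. The copies of $X$ are adjacent to $L(X)$. Take a maximum matching and a minimum vertex cover. By König's theorem, every vertex of the cover is matched, and every matching edge has exactly one end in the cover.

Let $V$ be the set of matched users, and let $Y\subseteq V$ be the users in the cover. Then $|V|\le k(\tau+1)$. If $L(X)\not\subseteq Y$, all copies of $X$ are in the cover, so they are matched to $\tau+1$ users outside $Y$.

Take a valid plan avoiding $T$. Split into atoms every block whose user is outside $Y$. The resulting partition is eligible, since we have split blocks along $\bot$. Each atom $X$ of a split block has $L(X)\not\subseteq Y$, so we can assign it to one of its matched users outside $T$. These users are distinct and lie outside $Y$, while the other blocks keep their users in $Y$. The new plan is valid and uses only $V\setminus T$. ∎

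**Lemma 4.** *If all relations of $W$ are meet-closed, some set of at most $k(\tau+k)+2k2^k$ users suffices.*

*Proof.* Choose $\min(|L(X)|,\tau+k)$ users of $L(X)$ for each atom $X$, and let $V_0$ be the set of chosen users. For each non-empty $B\subseteq S$, mark $2k$ users outside $V_0$ who are authorized for all of $B$, or all such users if there are fewer.

Suppose that every atom has at least $k$ of its chosen users outside $T$. Assigning the atoms to distinct such users gives a valid plan with pattern $\bot$.

Otherwise some atom has at least $\tau+1$ chosen users, of whom at most $k-1$ are outside $T$. Hence $|T\setminus V_0|<k$. Take a valid plan avoiding $T$. If the user of a block is neither chosen nor marked, then $2k$ users were marked for that block. Fewer than $k$ of them are in $T$, and fewer than $k$ are in use. We can therefore reassign the block without changing the pattern, and repeat. ∎

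*Proof of the upper bounds in Theorem 1.* Lemmas 2 and 3 and (1) settle types 1 to 3, including the value of $n_\Gamma$.

For types 4 and 5 with $\tau\le k$, use Lemma 1 and $\binom{k+\tau}{\tau}\le(2ek/\tau)^\tau\le E_6$. For $\tau\ge k$ we have $E_6\ge7^k$. Lemma 4 then gives at most $2k^2\tau+k4^k$ pairs for type 4, and Lemma 1 gives at most $2k\tau2^k$ pairs for type 5. ∎

## 5 SoD and implication constraints

In a $\tau$-resilient workflow, call a pair $(u,s)$ *forced* if there is a set $T$ of at most $\tau$ users such that every valid plan avoiding $T$ assigns $s$ to $u$. Every $\tau$-resilient extended plan contains all forced pairs. From now on, implicit constants may depend on $\Gamma$, and $k$ is sufficiently large in terms of $\Gamma$.

### 5.1 Transformations of workflows

**Lemma 5.** *The functions $a_\Gamma(k,\tau)$ and $n_\Gamma(k,\tau)$ are non-decreasing in $\tau$.*

*Proof.* Add to a $\tau$-resilient workflow a user $u^*$ authorized for every step, and let $|T|\le\tau+1$. If $T$ is empty or contains $u^*$, an old valid plan avoids $T$. Otherwise choose $u\in T$, take an old valid plan avoiding $T\setminus\{u\}$, and replace $u$ by $u^*$. Thus the new workflow is $(\tau+1)$-resilient. Deleting $u^*$ from any of its $(\tau+1)$-resilient extended plans leaves a $\tau$-resilient extended plan of the old workflow. ∎

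**Lemma 6.** *A language of type 2, 3 or 4 can simulate SoD, and a language of type 3, 4 or 5 can simulate BoD. Replacing all such constraints in a workflow takes $O(1)$ extra steps in total, and preserves $\tau$-resiliency and forced pairs.*

*Proof.* Suppose that $P$ arises from $Q$ by merging two blocks, and that exactly one of $P,Q$ lies in $\rho$. Apply $\rho/Q$ with steps $x,y$ at these two blocks and distinct new steps at the other blocks. Give each new step $\tau+1$ new users, authorized for nothing else. An authorized plan then induces $P$ if it joins $x$ and $y$, and $Q$ otherwise. So the constraint acts as $x=y$ if $P\in\rho$, and as $x\ne y$ if $Q\in\rho$. The same new steps serve for all pairs $x,y$.

If $\rho$ is meet-closed and not binding, its member $\bot_\rho$ lies below a non-member. If $\rho$ is not refinable, some non-member lies below a member. In each case, pass from the lower partition to the upper by merging two blocks at a time. Some consecutive pair is as required. ∎

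**Lemma 7.** *Let $\Gamma$ have type 3, 4 or 5. Let $W$ be a $\tau$-resilient workflow over $\Gamma$ with at most $k/2$ steps, where SoD constraints are also allowed for types 3 and 4. If $N$ pairs with the same step $z$ are forced, then $a_\Gamma(k,\tau)\ge Nk/4$.*

*Proof.* Add $\lceil k/4\rceil$ steps, each with the same authorized users as $z$ and bound to $z$ by BoD. The workflow remains $\tau$-resilient, and each new step lies in $N$ forced pairs. Now apply Lemma 6. ∎

A user is usually protected against absence by making $\tau+1$ copies. This is of no help when a construction relies on two steps having only one user available between them. The next lemma protects users while preserving such scarcity.

**Lemma 8.** *Let $F=\{f_1,\dots,f_m\}$ be a set of users of a workflow $W$, and let $1\le\tau\le m$. Suppose that every $\tau$-subset of $F$ is avoided by a valid plan. By adding $m+\tau$ steps, $2\tau$ users and SoD constraints, we obtain a $\tau$-resilient workflow $W'$ with the following property: every valid plan of $W'$ that avoids a $\tau$-subset of $F$ restricts to a valid plan of $W$.*

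*Proof.* Add disjoint sets $X,Y$ of $\tau$ users each, and steps $g_1,\dots,g_m,h_1,\dots,h_\tau$. The users authorized for $g_i$ are $\{f_i\}\cup X$, and those authorized for $h_j$ are $X\cup Y$. The users of $Y$ are also authorized for all old steps. Impose SoD between any two new steps, and between each $h_j$ and each old step.

Suppose that a valid plan avoids $\tau$ users of $F$. The corresponding steps $g_i$ use all of $X$, so the steps $h_j$ use all of $Y$. No old step can then use $Y$, which proves the stated property.

For resiliency, let $T$ contain $t_1$ users of $F$, $t_2$ of $X$, $t_3$ of $Y$ and $t_4$ others, with $t_1+t_2+t_3+t_4\le\tau$. Assign $g_i$ to $f_i$ when $f_i\notin T$, and assign the other $t_1$ steps $g_i$ to distinct users of $X\setminus T$. Assign the steps $h_j$ to the remaining $\tau-t_1-t_2$ users of $X\setminus T$ and to $t_1+t_2$ users of $Y\setminus T$. This leaves $\tau-t_1-t_2-t_3\ge t_4$ users of $Y\setminus T$ unused.

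Take a valid plan of $W$ avoiding $T\cap F$. It uses at most $t_4$ members of $T$. Replace them by distinct unused users of $Y\setminus T$. The pattern on the old steps is unchanged, so we obtain a valid plan of $W'$ avoiding $T$. ∎

### 5.2 SoD constraints

**Lemma 9.** *For every $m\ge1$ there is a $1$-resilient workflow with $4m+1$ steps, only SoD constraints, and at least $m^2$ forced pairs.*

*Proof.* Take users $f_1,\dots,f_m,c_0,\dots,c_m$. For $i\in[m]$, take steps $x_i,y_i,z_i$ whose sets of authorized users are, respectively,
$$\{f_i,c_i\},\qquad\{c_0,c_i\},\qquad\{c_1,\dots,c_m\}.$$
Impose $x_i\ne y_i$ and $y_i\ne z_j$ for all $i,j$, and $y_i\ne y_j$ for $i\ne j$.

A valid plan avoiding $f_i$ must assign $x_i$ to $c_i$, and so $y_i$ to $c_0$. It must then assign $y_l$ to $c_l$ for $l\ne i$, and so every $z_j$ to $c_i$. Assigning $x_l$ to $f_l$ for $l\ne i$ completes a valid plan. After applying Lemma 8 with $\tau=1$, all pairs $(c_i,z_j)$ are forced. ∎

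### 5.3 Implications

**Definition 2.** An *implication* consists of constraints on a finite set of steps, together with steps $x,y,p,q$ and a partition $M$ joining $x$ and $y$, such that:

- the discrete partition and $M$ are eligible;
- every eligible partition that joins $x$ and $y$ also joins $p$ and $q$.

It is *attached* if $p=x$ and the steps $x,y,q$ are distinct. It is *detached* if $x,y,p,q$ are distinct and $M$ separates $x$ from $p$.

**Lemma 10.** *There is an attached implication over every language of type 3 or 4, and a detached implication over every language of type 4.*

*Proof.* Let $\rho$ be meet-closed, and suppose that
$$Q_0\le P'\le P,\qquad Q_0,P\in\rho,\qquad P'\notin\rho.\tag{2}$$
Choose $Q\in\rho$ maximal subject to $Q_0\le Q\le P'$, and consider the constraint $\rho/Q$. Since $Q\ne P'$, two distinct blocks $x,y$ of $Q$ are joined by $P'$.

Let $M$ be the meet of all members of $\rho$ above $Q$ that join $x$ and $y$. One of them is $P$, so $M\in\rho$ and $Q<M\le P$. By the maximality of $Q$, we have $M\not\le P'$. Hence two blocks $p,q$ of $Q$ are joined by $M$ and separated by $P'$. This gives an implication with $p\ne q$ and $\{p,q\}\ne\{x,y\}$.

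Suppose that $\rho$ is not splittable. Choose $P,Q_1\in\rho$ and a block $B$ with $P'=P[B,Q_1]\notin\rho$, and put $Q_0=P\wedge Q_1$. Then (2) holds. The partitions $Q_0$ and $P'$ agree on $B$, so $Q$ does too, and therefore $x,y$ lie outside $B$. The blocks $p,q$ are joined by $P$ and separated by $P'$, so they lie inside $B$. As $M\le P$, the implication is detached.

Now suppose only that $\rho$ is not refinable, so that (2) holds with $Q_0=\bot_\rho$. If $M$ joins $x$ and $p$, then the block of $x$ in $M$ contains a step other than $x$ and $y$. Every eligible partition joining $x$ and $y$ lies above $M$, so it joins $x$ to that step. This is an attached implication.

Otherwise the implication is detached. Take a second, primed copy, and identify $x'$ with $p$, $y'$ with $q$, and $p'$ with $x$. The discrete partition remains eligible. An eligible partition joining $x$ and $y$ joins $p$ and $q$, and hence joins $x$ and $q'$. Both $M$ and $M'$ induce $\{\{x\},\{p,q\}\}$ on the shared steps. Uniting their overlapping blocks therefore gives an eligible partition that joins $x$ and $y$. The two copies form an attached implication. ∎

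**Lemma 11.** *If $\Gamma$ has type 3 or 4, then $a_\Gamma(k,\tau)=\Omega(k^2\tau)$ for $\tau\ge1$.*

*Proof.* Take $m$ copies of an attached implication, and identify their steps $q$ into one step $z$. Choose $m=\Theta(k)$ so that there are at most $k/2$ steps. The users form disjoint sets $X_1,\dots,X_m$ of size $\tau+1$ and a further set $Z$ of size $\tau+k$. Only $X_i$ is authorized for the steps $x_i,y_i$ of copy $i$. Every user is authorized for all other steps.

Let $|T|\le\tau$. Each $X_i\setminus T$ is non-empty, and at most one of these sets is a singleton, because $2\tau>\tau$. If $X_i\setminus T=\{u\}$, use the partition $M$ in copy $i$. Assign the block containing $x_i,y_i,z$ to $u$, and the other blocks to distinct users of $Z\setminus T$. If there is no such $i$, assign $z$ to a user of $Z\setminus T$.

In each remaining copy $j$, assign $x_j,y_j$ to distinct users of $X_j\setminus T$, and the unassigned steps to distinct unused users of $Z\setminus T$. These copies receive the discrete partition. Thus the workflow is $\tau$-resilient.

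For $u\in X_i$, every valid plan avoiding $X_i\setminus\{u\}$ assigns $x_i$ and $y_i$, and hence $z$, to $u$. So $m(\tau+1)$ pairs with step $z$ are forced, and Lemma 7 applies. ∎

*Proof of the lower bounds in Theorem 1 for types 1 to 3.* Type 1 follows from (1), and type 3 from Lemma 11. For type 2, Lemmas 9, 6 and 5 give $\Omega(k^2)$ for every $\tau\ge1$, while (1) gives $k(\tau+1)$. ∎

## 6 Constraints that are not splittable

Both constructions in this section use $m$ copies of a gadget that share one step $z$. Absences disable a set $J$ of copies, and then only a user associated with $J$ can perform $z$.

### 6.1 Meet-closed constraints

**Lemma 12.** *Let $\Gamma$ have type 4 and let $1\le s\le m$. There is an $s$-resilient workflow with $O(m)$ steps, using constraints over $\Gamma$ and SoD, in which $\binom ms$ pairs with one step $z$ are forced.*

*Proof.* Take $m$ copies of a detached implication, and identify their steps $q$ into one step $z$. The users are $f_1,\dots,f_m$, a user $w$, a user $v_J$ for each $s$-subset $J$ of $[m]$, and a set $Z$ with as many users as there are steps. The authorized users are

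- $f_i$ and $w$ for $x_i$;
- $w$ alone for $y_i$;
- all the users $v_J$ for $z$;
- the members of $Z$ and the users $v_J$ with $i\in J$ for $p_i$;
- all users for every other step.

Fix $J$ and let $T_J=\{f_i:i\in J\}$. We construct a valid plan avoiding $T_J$. Assign $z$ to $v_J$. In a copy $i\in J$, use $M$: assign the block of $x_i,y_i$ to $w$, the block of $p_i,z$ to $v_J$, and the other blocks to distinct users of $Z$. In a copy $i\notin J$, use the discrete partition: assign $x_i$ to $f_i$, $y_i$ to $w$, and the unassigned steps to distinct users of $Z$.

Conversely, a valid plan avoiding $T_J$ assigns both $x_i$ and $y_i$ to $w$ for each $i\in J$. The user of $z$ then performs $p_i$ for every $i\in J$, so this user is $v_J$. Lemma 8 with $\tau=s$ completes the proof. ∎

### 6.2 Constraints that are not meet-closed

A language of type 5 need not simulate SoD, so we cannot rely on Lemma 8. We use a different gadget.

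Consider a constraint on a set $V$ of steps, a step $z\in V$, a family $\mathcal L$ of subsets of $V\setminus\{z\}$, and a set $D\subseteq V\setminus\{z\}$. Call a set *free* if it is contained in a member of $\mathcal L$. The *cost* of a partition of $V$ is the number of its blocks that neither contain $z$ nor are free, provided all these blocks are subsets of $D$. Otherwise the cost is infinite.

**Lemma 13.** *If $\Gamma$ has type 5, there is a constraint over $\Gamma$, with $V,z,\mathcal L,D$ as above and sets $K\subseteq H\subseteq V$ containing $z$, such that:*

1. *$H\setminus\{z\}\in\mathcal L$;*
2. *some eligible partition has cost $0$ and has the block of $z$ inside $H$;*
3. *among the eligible partitions with the block of $z$ inside $K$, the minimum cost $j$ is finite and positive.*

*Proof.* Take $\rho\in\Gamma$ and $P_0,Q_0\in\rho$ with $P_0\wedge Q_0\notin\rho$, and use the constraint $\rho/(P_0\wedge Q_0)$. Its discrete partition is not eligible, but is the meet of two eligible partitions. By passing to partitions below them, we may take both to be minimal eligible partitions.

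We first find eligible partitions $P,Q$, blocks $B\in P$ and $K\in Q$, and a step $z\in B\cap K$ with the following property, where $H=B\cup K$ and $\mathcal L_0=(P\setminus\{B\})\cup\{H\setminus\{z\}\}$.

> (∗) No eligible partition has the block of $z$ inside $K$ and every other block inside a member of $\mathcal L_0$.

*Case 1: a block $K$ of some eligible partition $Q$ is a proper subset of a block $B$ of some minimal eligible partition $P$.* Choose any $z\in K$. Here $H=B$, so a partition violating (∗) would strictly refine $P$. This is impossible.

*Case 2: Case 1 does not occur.* Let $P,Q$ be minimal eligible partitions with discrete meet. Since $P$ is not discrete, it has a block $B$ containing distinct steps $z$ and $x$. Let $K$ be the block of $z$ in $Q$, so that $B\cap K=\{z\}$.

Suppose that some partition violates (∗). Its block containing $z$ must equal $K$, since otherwise Case 1 occurs. Its block containing $x$ lies in $H\setminus\{z\}$, the only member of $\mathcal L_0$ that contains $x$. That block is disjoint from $K$, so it is a proper subset of $B$. Thus Case 1 occurs after all, a contradiction.

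In either case, now add the blocks of $Q$ other than $K$ to $\mathcal L_0$, one at a time. Once all are added, $Q$ violates (∗) for the enlarged family. Let $D$ be the first block whose addition makes (∗) fail, and let $\mathcal L$ be the family just before $D$ is added. This choice gives property 3. Property 1 holds because $\mathcal L_0\subseteq\mathcal L$, and $P$ witnesses property 2. ∎

**Lemma 14.** *Let $\Gamma$ have type 5, let $1\le s<m$ and $\mu\ge1$, and put $\tau=(s+1)\mu-1$. There is a $\tau$-resilient workflow over $\Gamma$ with $O(m)$ steps in which $\mu\binom ms$ pairs with one step $z$ are forced. If $\mu=1$ and $t\le s$, every $t$-resilient extended plan of this workflow has at least $(m/s)^t$ users.*

*Proof.* Take $m$ copies of the constraint of Lemma 13, sharing only $z$. A subscript $i$ denotes the copy of a set in the $i$th constraint. The users form the following disjoint pools:

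- for each $i$ and each $L\in\mathcal L$, a pool of $\tau+|V|$ users authorized exactly for $L_i$;
- for each $i$, a pool $F_i$ of $j+\mu-1$ users authorized exactly for $D_i$;
- for each $s$-subset $J$ of $[m]$, a pool $N_J$ of $\mu$ users authorized exactly for $\bigcup_{i\in J}H_i\cup\bigcup_{i\notin J}K_i$.

Given $T\subseteq U$, say that copy $i$ *fails* if $|T\cap F_i|\ge\mu$. Equivalently, fewer than $j$ users of $F_i$ remain.

We first prove resiliency. Let $|T|\le\tau$, let $I$ be the set of failed copies, and put $f=|I|$. Then $f\le s$, and there are $\binom{m-f}{s-f}\ge s-f+1$ sets $J\supseteq I$. At most $(s-f+1)\mu-1$ users of $T$ lie outside $\bigcup_{i\in I}F_i$. So there is a user $v\in N_J\setminus T$ for some $J\supseteq I$.

Use the partition of property 2 in each failed copy, and a partition of cost $j$ from property 3 in every other copy. Assign the blocks containing $z$ to $v$. Assign the free blocks to distinct remaining users from pools of the first kind. In a copy $i$ that has not failed, assign the other $j$ blocks to distinct users of $F_i\setminus T$. This is a valid plan avoiding $T$.

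Next we claim that if copy $i$ fails, every valid plan avoiding $T$ assigns $z$ to a pool $N_J$ with $i\in J$. Only the pools $N_J$ are authorized for $z$. If $i\notin J$, the block of $z$ in copy $i$ lies inside $K_i$. Any other block of that copy whose user is outside $F_i$ is free; for users of the third kind this follows from property 1. At most $j-1$ blocks have users in $F_i$, and these lie inside $D_i$. The cost is then at most $j-1$, contradicting property 3.

Now fix $J$ and $v\in N_J$. Let $T$ consist of $N_J\setminus\{v\}$ and $\mu$ users from each $F_i$ with $i\in J$. Then $|T|=\tau$, and the claim shows that $(v,z)$ is forced.

Finally, let $\mu=1$. Any $t$ copies can be made to fail by $t$ absences. By the claim, the sets $J$ whose user occurs in a $t$-resilient extended plan must cover all $t$-subsets of $[m]$. There are at least $\binom mt/\binom st\ge(m/s)^t$ such sets. ∎

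We can now finish the classification.

*Proof of the lower bounds in Theorem 1 for types 4 and 5.* Choose an even $m=\Theta(k)$ such that the workflow of Lemma 12 or Lemma 14 has at most $k/2$ steps. Put $s=\min(\tau,m/2)$. Since $m/s\ge\frac32\left(1+\frac m{6s}\right)$ and $(3/2)^s\ge(s+1)/2$,
$$\binom ms\ge\Big(\frac ms\Big)^s\ge\frac{s+1}2\Big(1+\frac m{6s}\Big)^s\ge\frac{s+1}2\Big(1+\frac m{8\tau}\Big)^\tau.\tag{3}$$
The last inequality is clear if $s=\tau$. If $s=m/2$, it follows from $(4/3)^{m/2}\ge e^{m/8}$. For a small enough constant $\gamma$, the last power in (3) is at least $E_\gamma$.

For type 4, Lemmas 12, 7 and 5 give $a_\Gamma(k,\tau)\ge\frac k4\binom ms\ge\frac k4E_\gamma$. Lemma 11 supplies the term $k^2\tau$.

For type 5, put $\mu=\lfloor(\tau+1)/(s+1)\rfloor$. Then $(s+1)\mu-1\le\tau$ and $\mu\ge\tau/(2s+2)$. Lemmas 14, 7 and 5 and (3) give $a_\Gamma(k,\tau)\ge\frac k4\,\mu\binom ms\ge\frac1{16}k\tau E_\gamma$. ∎

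For type 5, asking for only a fixed fraction of the available resiliency does not avoid exponential growth. Lemma 14 with $\mu=1$ and $s=m/2$ gives the following.

**Corollary 1.** *Let $\Gamma$ have type 5. There are $\tau$-resilient workflows over $\Gamma$, with at most $k$ steps and $\tau=\Theta(k)$, in which every $t$-resilient extended plan with $t\le\tau$ has at least $2^t$ users.*

### 6.3 Arbitrary user-independent constraints

Lemma 1 keeps $\tau+k$ users for every set of steps. When the arity is unrestricted and $\tau$ is large, the base $2$ in that bound cannot be lowered.

**Theorem 2.** *Let $\Gamma$ contain all user-independent relations. For every $0<\varepsilon<1$ there is a constant $d$ such that, for all sufficiently large $k$ and all $\tau\ge k^d$,*
$$\tau(2-\varepsilon)^k\le n_\Gamma(k,\tau)\le(\tau+k)2^k.$$

*Proof.* Only the lower bound remains. Let $d\ge3$, and put
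$$g=2\lceil(d/4)\log_2k\rceil,\qquad r=\Big\lfloor\frac{k-1}{g+1}\Big\rfloor,\qquad b=\binom g{g/2}.$$
Then $b/r\ge2^g/k\ge1$ and $b\le4k^{d/2}\le\tau$. Put $\mu=\lfloor(\tau+1)/(b-r+1)\rfloor\ge\tau/(2b)$.

The steps are $z$, $e_1,\dots,e_r$ and the elements of $[r]\times[g]$. Fix an order on the $b$ subsets of $[g]$ of size $g/2$. For each such subset $X$, take a pool $F_X$ of $\mu$ users authorized for $e_1,\dots,e_r$ and $[r]\times X$.

For each family $J=\{X_1<\dots<X_r\}$ of these subsets, let $P_J$ have the blocks $\{e_h\}\cup(\{h\}\times X_h)$ for $h\in[r]$, and one block $B_J$ of all remaining steps. Take a pool $N_J$ of $\mu$ users authorized exactly for $B_J$. The only constraint requires the pattern to be some $P_J$.

In $P_J$, only $F_{X_h}$ can perform the block of $e_h$. The sets $B_J$ are distinct, have equal size and contain $z$, so only $N_J$ can perform $B_J$.

Let $\tau'=\mu(b-r+1)-1\le\tau$. A set of at most $\tau'$ users contains at most $b-r$ whole pools. If $f$ of these are pools $F_X$, then $\binom{b-f}r\ge b-f-r+1$ families $J$ use none of them. At most $b-r-f$ pools $N_J$ are lost, so some $P_J$ can still be realized. Thus the workflow is $\tau'$-resilient.

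For $v\in N_J$, removing $N_J\setminus\{v\}$ and all $F_X$ with $X\notin J$ removes $\tau'$ users and forces $(v,z)$. By Lemma 5,
$$n_\Gamma(k,\tau)\ge\mu\binom br\ge\frac\tau{2b}\Big(\frac{2^g}k\Big)^r\ge\tau\,2^{(1-2/d-o(1))k}.$$
It remains to choose $d$ large enough. ∎

## 7 Limits on using APEP to address resiliency

Resiliency can be written as a single APEP constraint on the resource set $S$. Given workflow constraints $C$ and $A\subseteq U\times S$, let $w_{C,\tau}(A)=0$ if every set of at most $\tau$ users is avoided by an eligible plan contained in $A$. Otherwise let $w_{C,\tau}(A)=1$. This weight is invariant under permutations of $U$, so it is user-independent in the sense of [4]. We do not claim that it can be evaluated efficiently.

**Proposition 1.** *The constraints $w_{C,\tau}$, over all user sets and all $C$ over $\Gamma$ with at most $k$ steps, are all $t$-wbounded if and only if $t\ge a_\Gamma(k,\tau)$.*

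*Proof.* Let $A$ be complete with $|A|>t\ge a_\Gamma(k,\tau)$. If its weight is $1$, keep one pair for each step; this is a proper subset by (1). If its weight is $0$, the workflow $(S,U,A,C)$ is $\tau$-resilient. It then has a $\tau$-resilient extended plan with at most $t$ pairs, which is complete and has weight $0$.

Conversely, some workflow has a smallest $\tau$-resilient extended plan with exactly $a_\Gamma(k,\tau)$ pairs. This plan has weight $0$, and all its proper subsets have weight $1$. ∎

By Theorem 1, resiliency is therefore $t$-wbounded with $t$ polynomial in $k+\tau$ exactly when all relations of $\Gamma$ are splittable.

We now turn to the standard constraints. Call an APEP instance with users $U$, resources $R\supseteq S$ and only standard constraints a *standard model* of $W$ if it has a solution, and every solution restricts on $S$ to a $\tau$-resilient extended plan of $W$. The instance in [4, Section 7] is a standard model whenever it has a solution. The definition allows auxiliary resources, and the model may be constructed in any amount of time.

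**Corollary 2.** *Let $\Gamma$ have type 4 or 5, and let $k\ge k_0$ and $\tau\ge1$. There is a $\tau$-resilient workflow over $\Gamma$ with at most $k$ steps such that every standard model whose cardinality lower bounds are at most $h$, where $h\ge1$, satisfies*
$$|R|\,(|R|+h)\ge\gamma\,(1+\gamma k/\tau)^\tau .$$
*In particular, $|R|+h=2^{\Omega(k)}$ when $\tau=k$.*

*Proof.* We mark users as in [4, Lemma 3]. Take a solution $A$. For each resource $r$, mark $\min(h,|A(r)|)$ users of $A(r)$. For each pair $r,r'$, mark one user in the intersection of $A(r)$ and $A(r')$ and one in their symmetric difference, where these exist.

Deleting the unmarked users preserves completeness and all six kinds of constraint. So the workflow has a $\tau$-resilient extended plan with at most $|R|(|R|+h)$ users. Now choose a workflow attaining $n_\Gamma(k,\tau)$, which is at least $\gamma E_\gamma$ by (1) and Theorem 1. ∎

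There is also a limit for SoD constraints, the case treated in [4]. By Lemma 9, any method that finds a $1$-resilient extended plan whenever one exists must sometimes output $\Omega(k^2)$ pairs, against the $2k$ pairs of a minimal solution of their instance. Lemma 2 shows that this order is correct.

## 8 Related work and discussion

Wang and Li [11] introduced workflow resiliency. Fong [8] proved that deciding static resiliency is $\Pi_2^p$-complete, and Crampton, Gutin, Karapetyan and Watrigant [5] gave parameterized algorithms for resiliency under user-independent constraints. These results concern the time needed to decide resiliency. Extended plans and the aim of keeping them small come from [4], and we know of no earlier classification of their size. Similar questions have been studied for graphs, for example by Parter and Peleg [10] for fault-tolerant breadth-first search structures.

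The closest technical work is by Gutin, Kratsch and Wahlström [9], who build on Crampton, Gutin and Yeo [6]. With no absences, they reduce workflows with regular intersection-closed constraints to at most $k$ users. They also prove conditional kernelization lower bounds for all other regular languages. Regular intersection-closed relations are splittable, and Lemma 3 extends their user bound to all splittable languages and all $\tau$. Its use of $\tau+1$ copies is the idea behind the expansion lemma [7, Chapter 2]. Lemma 13 plays a role similar to that of the ternary gadget in [9, Lemma 2], but does not assume regularity. When $\tau=0$, a single plan with $k$ pairs always suffices, so the five growth rates arise only from absences.

Lemma 1 combines a standard use of Bollobás's theorem with a marking rule like that of Bergé *et al.* [1]. Protecting a user by making $\tau+1$ copies appears, for instance, in [8].

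The closure properties in Definition 1 are not new. In the study of equality languages by Bodirsky, Chen and Pinsker [2], meet-closed relations are the Horn relations, splittable relations are those preserved by the bar functions, and refinable relations are the negative ones. Our contribution is that these classes govern the size of resilient plans. The proofs do not use their classification. They also need more than definability, since each gadget must survive the absence of its own users.

## 9 Concluding remarks

We have classified user-independent languages by the worst-case size of a smallest resilient extended plan. If all relations are splittable, $k(\tau+1)$ users suffice whenever a resilient plan exists, and the number of authorizations has one of three polynomial growth rates. A single relation that is not splittable makes $2^{\Omega(k)}$ users necessary in the worst case once $\tau\ge k$. The same boundary decides whether resiliency is polynomially wbounded.

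Two quantitative questions remain open. For types 4 and 5 we have not determined the best constant in $E_\gamma$, even for the rule that three steps involve at most two users. Also, Theorem 2 needs unbounded arity and $\tau\ge k^d$, and we do not know the correct exponential base when $\tau$ is proportional to $k$.
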